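\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathsf{A}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\K}{\mathcal{C}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LRC}{\mathrm{LRC}}

\begin{document}
\title{A Short Proof of Roth's Asymptotic Bounds for Linearly Recoverable LRCs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, elementary proof is given of Roth's two asymptotic upper bounds on the rate of locally repairable codes (LRCs) over a finite field whose recovery functions are linear and whose repair groups are disjoint. Both bounds are derived from one finite-length estimate on the number of low-weight words in a product of codes of redundancy one, which is obtained by splicing two random words. Neither Cram\'er's theorem nor a Kuhn--Tucker analysis is needed. Roth's weaker bounds for linearly recoverable LRCs with intersecting repair groups are recovered as well.
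\end{abstract}

\begin{IEEEkeywords}
Constant-weight codes, Locally repairable codes, Sphere-packing bound, Weight enumerator.
\end{IEEEkeywords}

\section{Introduction}

Throughout, $F$ is a field of $q$ elements, logarithms are to base $q$, and $[N]=\{1,\ldots,N\}$. We write $\wt(x)$ for the Hamming weight of a word $x$, and $x_J$ for its restriction to a set $J$ of coordinates. A code $\C\subseteq F^N$ of minimum distance $d$ has rate $(\log|\C|)/N$ and relative minimum distance (r.m.d.) $d/N$. For a one-word code we set $d=\infty$.

The code $\C$ is a \emph{locally repairable code} (LRC) with locality $n-1$ if each coordinate $j$ belongs to a \emph{repair group} $\mathcal R_j\subseteq[N]$ of size at most $n$ on which all codewords obey a recovery equation
\begin{equation}\label{eq:recovery}
c_j=\varphi_j\bigl(c_{\mathcal R_j\setminus\{j\}}\bigr).
\end{equation}
It is \emph{linearly recoverable} if the functions $\varphi_j$ are linear; $\C$ itself may be nonlinear. It is \emph{all-disjoint} if the distinct repair groups partition $[N]$.\footnote{Nested groups, which \cite{Roth} allows, reduce to this case: replace each group by the maximal one containing it.}

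For a sequence of codes of strictly increasing lengths, the rate is the upper limit of the rates and the r.m.d.\ is the lower limit of the r.m.d.'s. A \emph{$(\delta,n)$-LRC sequence} consists of LRCs with locality $n-1$ and has r.m.d.\ at least $\delta$. We call it all-disjoint, or linearly recoverable, if all its members are. Let $R_\opt(\delta)$ be the supremum of the rates of arbitrary code sequences with r.m.d.\ at least $\delta$. Let $R_\opt(\delta,\omega)$ be the same supremum over sequences of constant-weight codes whose relative weights tend to $\omega$.

The first bounds on LRCs, in \cite{GHSY} and \cite{PD}, do not depend on $q$. Cadambe and Mazumdar \cite{CM} showed by shortening that the rate $R$ of a $(\delta,n)$-LRC sequence satisfies
\begin{equation}\label{eq:CM}
R\le \tau\cdot\frac{n-1}{n}+(1-\tau)\cdot R_\opt\Bigl(\frac{\delta}{1-\tau}\Bigr)
\end{equation}
for $0\le\tau<1-\delta$. Other alphabet-dependent bounds can be found in \cite{ABHMT}, \cite{LWX}, \cite{WZL}. In the opposite direction, \cite{CM} and \cite{TBF} show that the rate $R_0(\delta,n)$ is attainable, where, for $\omega\ge0$,
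\begin{equation}\label{eq:R0}
R_0(\omega,n)=\sup_{z\in(0,1]}\Bigl\{1+\omega\log z-\frac1n\log Q_n(z)\Bigr\}
\end{equation}
and
\[
Q_n(z)=(1+(q-1)z)^n+(q-1)(1-z)^n .
\]
This is the function defined in \cite[Eqs.~(4)--(5)]{Roth}. As a bounded supremum of non-increasing affine functions of $\omega$, it is convex, non-increasing, and lower semicontinuous. Hence it is continuous on $[0,\infty)$.

Our purpose is to give a simpler proof of the next two theorems, which are the main results of Roth \cite{Roth}. The first reduces to (\ref{eq:CM}) when $\theta=0$ and $R_\LRC=R_\opt$.

\begin{theorem}[{\cite[Theorem~1]{Roth}}]\label{thm:1}
Suppose that, for every $\delta$, no all-disjoint linearly recoverable $(\delta,n)$-LRC sequence over $F$ has rate exceeding $R_\LRC(\delta,n)$. Then the rate $R$ of every such sequence satisfies
\[
R\le\tau\cdot R_0(\theta/2,n)+(1-\tau)\cdot R_\LRC(\theta',n)
\]
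for all $\tau\in(0,1)$ and all $\theta,\theta'\in[0,(q-1)/q]$ with
\begin{equation}\label{eq:theta}
\tau\theta+(1-\tau)\theta'=\delta .
\end{equation}
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{Roth}}]\label{thm:2}
For every $\omega\in[\delta/2,(q-1)/q]$, the rate $R$ of an all-disjoint linearly recoverable $(\delta,n)$-LRC sequence over $F$ satisfies
\[
R\le R_0(\omega,n)+R_\opt(\delta,\omega).
\]
\end{theorem}

We keep the outer frame of \cite{Roth}: the Bassalygo--Elias averaging argument is applied within an ambient space (cf.\ \cite{WZL}) and, for Theorem~\ref{thm:1}, is followed by the shortening method of \cite{LL}. What we replace are the two ingredients that take most of the work there.

The first is a lower bound on the volume of a ball in the ambient space. In \cite{Roth} it is deduced from Cram\'er's theorem for repair groups of equal size. The radius is then divided among the different sizes, and the resulting max--min problem is solved by Lagrange multipliers and the Kuhn--Tucker conditions \cite[Lemmas~7--8 and Appendix~B]{Roth}. Here one splicing argument treats all groups at once and at every length. The radius is never divided, and unequal sizes cost only a comparison of two norms.

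The second is the passage from bounded weight to constant weight in Theorem~\ref{thm:2}. In \cite{Roth} it rests on a monotonicity theorem of Bachoc \emph{et al.}\ \cite{BCCST}, which is extended to all $q$ by counting types. We use instead Knuth's balancing trick \cite{Knuth}, which takes a few lines.

No cited result is needed in our proofs. Section~\ref{sec:tools} contains two lemmas on weight enumerators. They yield the volume estimate in Section~\ref{sec:volume}, and the two theorems follow in Section~\ref{sec:proofs}. These three sections use only the addition of $F$, so they also cover the setting of \cite[Footnote~2]{Roth}, where $F$ is a finite Abelian group and the $\varphi_j$ are homomorphisms. Section~\ref{sec:general}, on which nothing else depends, deals with intersecting repair groups.

\section{Weight enumerator tools}\label{sec:tools}

For a code $\A$ and an integer $w\ge0$, write
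\[
W_\A(z)=\sum_{x\in\A}z^{\wt(x)},\qquad
\A_{\le w}=\{x\in\A:\wt(x)\le w\}.
\]
By a \emph{check code} of length $s$ we mean an additive subgroup of $F^s$ of size $q^{s-1}$, such as a linear $[s,s-1]$ code.

\begin{lemma}\label{lem:check}
If $\K$ is a check code of length $s\le n$ and $z\in(0,1]$, then
\[
q\cdot W_\K(z)\ge Q_s(z)\ge Q_n(z)^{s/n}.
\]
\end{lemma}

\begin{proof}
For $T\subseteq[s]$, let $\K_T$ consist of the codewords whose support lies in $T$. Since $\K$ has index $q$, we have $q|\K_T|\ge q^{|T|}$; for $T=\emptyset$ the left-hand side exceeds the right-hand side by $q-1$. Now $z^{\wt(c)}$ is the sum of $z^{|T|}(1-z)^{s-|T|}$ over all $T$ that contain the support of $c$. Therefore
\begin{align*}
q\cdot W_\K(z)&=\sum_{T\subseteq[s]}z^{|T|}(1-z)^{s-|T|}\cdot q|\K_T|\\
&\ge(qz+1-z)^s+(q-1)(1-z)^s=Q_s(z).
\end{align*}
Finally, $Q_s(z)^{1/s}$ is the $s$-norm of the vector
\[
(1+(q-1)z,\;1-z,\;\ldots,\;1-z)\in\mathbb R^q,
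\]
and so it does not increase with $s$.
\end{proof}

The next lemma, a converse to the Chernoff bound, is the heart of the proof.

\begin{lemma}\label{lem:splice}
Let $\A=\K_1\times\cdots\times\K_\ell$, where each $\K_j$ has length at most $n$ and contains the zero word. Let $w\ge0$ be an integer and $u=\max\{w-n,0\}$. Then, for some $z\in(0,1]$,
\[
W_\A(z)\le 4\ell\cdot z^{u}\cdot|\A_{\le w}| .
\]
\end{lemma}

\begin{proof}
If $|\A_{\le w}|\ge|\A|/2$, take $z=1$. Otherwise consider the distribution $P_z(x)=z^{\wt(x)}/W_\A(z)$ on $\A$, under which the $\ell$ blocks of a word are independent. The probability $P_z(\A_{\le w})$ is continuous in $z$, tends to $1$ as $z\to0$, and is less than $1/2$ at $z=1$. Fix a value of $z$ at which it equals $1/2$.

Draw $X$ and $X'$ independently from $P_z$. For $0\le k\le\ell$, let $X_k$ consist of the first $k$ blocks of $X'$ followed by the last $\ell-k$ blocks of $X$. Each $X_k$ has distribution $P_z$, and $X_0=X$, $X_\ell=X'$.

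With probability $1/4$ we have $\wt(X_0)\le w<\wt(X_\ell)$. In that event there is a $k<\ell$ with
\[
\wt(X_k)\le w<\wt(X_{k+1})\le\wt(X_k)+n ,
\]
so that $u\le\wt(X_k)\le w$. At most $|\A_{\le w}|$ words of $\A$ have weight in this range, and each has probability at most $z^u/W_\A(z)$. A union bound over $k$ gives
\[
\frac14\le \ell\cdot|\A_{\le w}|\cdot\frac{z^u}{W_\A(z)} .\qedhere
\]
\end{proof}

\begin{remark}
The expansion over subsets in Lemma~\ref{lem:check} is classical (see \cite{Greene}). Over a field, the first inequality of that lemma is obtained in \cite{Roth} from the MacWilliams identities. A block-by-block estimate similar to the second is applied to coset weights in \cite{SY}. In Lemma~\ref{lem:splice}, $P_z$ is the change of measure familiar from Cram\'er's theorem \cite{DZ} and from finite-length reversals of the Chernoff bound such as \cite{Theo}. The words $X_k$ form a standard hybrid argument, which here takes the place of a law of large numbers.
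\end{remark}

\section{Finite-length volume bound}\label{sec:volume}

\subsection{Products of check codes}

The following is a finite-length form of \cite[Proposition~6]{Roth}.

\begin{proposition}\label{prop:volume}
Let $\A\subseteq F^t$ be a product of check codes, each of length at most $n$. For every integer $w\ge0$, with $u=\max\{w-n,0\}$,
\[
\frac{|\A|}{|\A_{\le w}|}\le 4t\cdot q^{\,t R_0(u/t,\,n)} .
\]
\end{proposition}

\begin{proof}
Let the factors be $\K_1,\ldots,\K_\ell$, of lengths $s_1,\ldots,s_\ell$, so that $\ell\le t=\sum_j s_j$. Take $z$ from Lemma~\ref{lem:splice}. By Lemma~\ref{lem:check},
\begin{align}
\frac{|\A|}{|\A_{\le w}|}
&\le 4t\,z^u\prod_{j}\frac{q^{s_j-1}}{W_{\K_j}(z)}
\le 4t\,z^u\prod_{j}\frac{q^{s_j}}{Q_{s_j}(z)}\label{eq:product}\\
&\le 4t\,z^u\,q^{t}\,Q_n(z)^{-t/n}.\nonumber
\end{align}
By (\ref{eq:R0}), the last expression is at most $4t\cdot q^{\,tR_0(u/t,n)}$.
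\end{proof}

\subsection{Averaging over an ambient space}

\begin{lemma}\label{lem:ball}
Let $\C$ be an all-disjoint linearly recoverable LRC with locality $n-1$, and let $J$ be a union of its repair groups, of size $t>0$. For every integer $w\ge0$ there are a word $y\in F^J$ and a nonempty subcode $\C^*\subseteq\C$ such that $\wt(c_J-y)\le w$ for all $c\in\C^*$ and
\begin{equation}\label{eq:ball}
\log|\C|\le t\cdot R_0(u/t,n)+\log|\C^*|+\log(4t),
\end{equation}
where $u=\max\{w-n,0\}$.
\end{lemma}

\begin{proof}
For each repair group in $J$, choose one of its recovery equations (\ref{eq:recovery}). The solutions of that equation form a check code. The product $\A\subseteq F^J$ of these codes (the \emph{ambient space}) contains $c_J$ for every $c\in\C$. If $y$ is uniform on $\A$, then so is $c_J-y$. Hence the expected size of
\[
\C^*=\{c\in\C:\wt(c_J-y)\le w\}
\]
is $|\C|\cdot|\A_{\le w}|/|\A|$. Select a $y$ for which $\C^*$ is at least this large, and apply Proposition~\ref{prop:volume}.
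\end{proof}

\begin{remark}
For $J=[N]$ and $w=\lfloor(d-1)/2\rfloor$, the code $\C^*$ has one word. In the limit, (\ref{eq:ball}) becomes the sphere-packing bound $R\le R_0(\delta/2,n)$ for all-disjoint linearly recoverable sequences \cite[Theorem~9]{Roth}.
\end{remark}

\section{Proofs of Theorems~\ref{thm:1} and~\ref{thm:2}}\label{sec:proofs}

Fix an all-disjoint linearly recoverable $(\delta,n)$-LRC sequence of rate $R$. Passing to a subsequence, we may assume that the rates of its members converge to $R$. Let $\C$ denote a member, of length $N$ and minimum distance $d$. All limits are taken along the sequence.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Collect repair groups one at a time until their union $J$ has size $t\ge\tau N$. Then $t<\tau N+n$, so $t/N\to\tau$. Put
\[
w=\min\bigl\{\lfloor\theta t/2\rfloor,\lfloor(d-1)/2\rfloor\bigr\}.
\]
Since $\liminf d/N\ge\delta\ge\tau\theta$, we have $w/t\to\theta/2$, and thus also $u/t\to\theta/2$.

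Let $\C^*$ be given by Lemma~\ref{lem:ball}. Two distinct words of $\C^*$ differ in at most $2w$ coordinates of $J$, and hence in at least $d-2w>0$ coordinates outside $J$. Deleting the coordinates of $J$ therefore leaves a code of size $|\C^*|$, length $N-t$, and minimum distance at least $d-\theta t$. The repair groups outside $J$ and their recovery equations are untouched, so this code is again all-disjoint and linearly recoverable, with locality $n-1$. By (\ref{eq:theta}),
\[
\liminf\frac{d-\theta t}{N-t}\ge\frac{\delta-\tau\theta}{1-\tau}=\theta' .
\]
Along a subsequence on which $N-t$ strictly increases, the hypothesis thus gives
\[
\limsup\frac{\log|\C^*|}{N-t}\le R_\LRC(\theta',n).
\]
Now divide (\ref{eq:ball}) by $N$ and pass to the limit, using the continuity of $R_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Apply Lemma~\ref{lem:ball} with $J=[N]$ and $w=\lfloor\omega N\rfloor$. For $a\in F$ and $0\le k\le N$, let $e_{a,k}$ be the word consisting of $k$ copies of $a$ followed by $N-k$ zeros.

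Given $x\in\C^*-y$, choose a symbol $a\in F$ that occurs at most $N/q$ times in $x$. As $k$ runs from $0$ to $N$, the weight of $x-e_{a,k}$ starts at $\wt(x)\le w$, changes by at most $1$ at each step, and ends at a value of at least $N-N/q\ge w$. So it equals $w$ for some $k$.

There are $q(N+1)$ pairs $(a,k)$, and one of them must serve at least $|\C^*|/(q(N+1))$ of the words $x$. For that pair, the corresponding words $x-e_{a,k}$ form a code of constant weight $w$ and minimum distance at least $d$. Since $w/N\to\omega$, it follows that
\[
\limsup\frac{\log|\C^*|}{N}\le R_\opt(\delta,\omega).
\]
As $u/N\to\omega$ too, dividing (\ref{eq:ball}) by $N$ and passing to the limit completes the proof.
\end{proof}

\section{Intersecting repair groups}\label{sec:general}

In this section $F$ is a field. For LRCs that need not be all-disjoint, \cite[Section~VI]{Roth} replaces $R_0$ by
\[
\widehat R_0(\omega,n)=\sup_{\nu,\pi}\,\inf_{\vartheta}
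\Bigl\{\nu+(1-\nu)\sum_{s\in[n]}\pi_sR_0(\vartheta_s,s)\Bigr\}.
\]
Here $0\le\nu\le(n-1)/(n+1)$, and $\pi$ is a probability vector on $[n]$ with
\begin{equation}\label{eq:pi}
\sum_{s}\frac{\pi_s}{s}\ge\frac{1+\nu}{(1-\nu)n},
\end{equation}
while $\vartheta\in\mathbb R_{\ge0}^n$ is subject to $(1-\nu)\sum_s\pi_s\vartheta_s=\omega$. The resulting bounds also follow from (\ref{eq:product}), once we shorten on the shared coordinates as in \cite{WZL} and \cite{Roth}.

\begin{theorem}[{\cite[Section~VI]{Roth}}]
Every linearly recoverable $(\delta,n)$-LRC sequence over the field $F$ obeys the inequalities of Theorems~\ref{thm:1} and~\ref{thm:2}, with $R_0$ replaced by $\widehat R_0$ and $R_\LRC(\theta',n)$ replaced by $R_\opt(\theta')$.
\end{theorem}

\begin{proof}
Each equation (\ref{eq:recovery}) is a parity check of weight at most $n$ whose support contains $j$. Let $J$ be a union of such supports, of size $t>0$. Take a minimal family of checks whose supports have union $J$. Let $\ell$ be its size and $\A\subseteq F^J$ its solution space.

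By minimality, the $j$th check has $s_j\ge1$ \emph{private} coordinates, which lie in no other support of the family. In particular, the checks are linearly independent. Let $\nu t$ be the number of coordinates of $J$ that are not private. The words of $\A$ that vanish on them form a product $\widehat\A$ of check codes of lengths $s_1,\ldots,s_\ell$, and $|\A|=q^{t-\ell}=q^{\nu t}|\widehat\A|$.

Counting incidences gives $(1+\nu)t/n\le\ell\le(1-\nu)t$, whence $\nu\le(n-1)/(n+1)$. Let $\pi_s$ be the fraction of the private coordinates that lie in factors of length $s$. Then $\sum_s\pi_s/s=\ell/((1-\nu)t)$, so (\ref{eq:pi}) holds.

Any $\vartheta$ that is admissible for $\omega=u/t$ satisfies $\sum_js_j\vartheta_{s_j}=u$. Apply (\ref{eq:product}) to $\widehat\A$, distribute $z^u$ among the factors accordingly, and bound each factor by (\ref{eq:R0}):
\[
\log\frac{|\A|}{|\A_{\le w}|}\le\log(4t)+\nu t+\sum_js_jR_0(\vartheta_{s_j},s_j).
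\]
Taking the infimum over $\vartheta$ and averaging over $y\in\A$ as before, we obtain (\ref{eq:ball}) with $\widehat R_0$ in place of $R_0$.

The function $\widehat R_0(\cdot,n)$ is bounded, convex, and non-increasing, because each $R_0(\cdot,s)$ is. Hence it is upper semicontinuous on $[0,\infty)$, which is all that the limits in Section~\ref{sec:proofs} require. The proofs there now apply, with $J$ built from supports of checks. The one change is that the code left after deleting $J$ need not be an LRC, so we bound its asymptotic rate by $R_\opt(\theta')$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABHMT} A. Agarwal, A. Barg, S. Hu, A. Mazumdar, I. Tamo, ``Combinatorial alphabet-dependent bounds for locally recoverable codes,'' arXiv:1702.02685.
\bibitem{BCCST} C. Bachoc, V. Chandar, G. Cohen, P. Sol\'e, A. Tchamkerten, ``On bounded weight codes,'' arXiv:1009.3657.
\bibitem{CM} V. Cadambe, A. Mazumdar, ``Bounds on the size of locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, 61 (2015), 5787--5794.
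\bibitem{DZ} A. Dembo, O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, New York, 1998.
\bibitem{GHSY} P. Gopalan, C. Huang, H. Simitci, S. Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, 58 (2012), 6925--6934.
\bibitem{Greene} C. Greene, ``Weight enumeration and the geometry of linear codes,'' \emph{Stud. Appl. Math.}, 55 (1976), 119--128.
\bibitem{Knuth} D. E. Knuth, ``Efficient balanced codes,'' \emph{IEEE Trans. Inf. Theory}, 32 (1986), 51--53.
\bibitem{LL} T. Laihonen, S. Litsyn, ``On upper bounds for minimum distance and covering radius of non-binary codes,'' \emph{Des. Codes Cryptogr.}, 14 (1998), 71--80.
\bibitem{LWX} S. Li, H. Wei, M. Xiong, ``Moment-based linear programming bounds for locally recoverable codes,'' arXiv:2608.05758.
\bibitem{PD} D. S. Papailiopoulos, A. G. Dimakis, ``Locally repairable codes,'' arXiv:1206.3804.
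\bibitem{Roth} R. M. Roth, ``Asymptotic bounds on the rate of locally repairable codes,'' arXiv:2010.14492.
\bibitem{SY} C. Shangguan, Y. Yang, ``Improved rate-versus-distance upper bounds for LDPC codes,'' arXiv:2605.01213.
\bibitem{TBF} I. Tamo, A. Barg, A. Frolov, ``Bounds on the parameters of locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, 62 (2016), 3070--3083.
\bibitem{Theo} T. Theodosopoulos, ``A reversion of the Chernoff bound,'' arXiv:math/0501360.
\bibitem{WZL} A. Wang, Z. Zhang, D. Lin, ``Bounds and constructions for linear locally repairable codes over binary fields,'' arXiv:1701.05989.
\end{thebibliography}
\end{document}
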